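\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\A}{{\mathbb A}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Simultaneous Best Responses]{Simultaneous Best Responses without Homological Selection}
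\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Basu, Basu and Mj showed that a game whose best responses are continuous multifunctions with at most three values need not have a Nash equilibrium. We determine how many players can still be guaranteed to best respond at the same time, when the strategy spaces are simplices of dimension at least two. In general the answer is one, whatever the number of players. Indeed, every game with continuous best responses can be perturbed, replacing each best response by at most three nearby ones, so that no two players ever best respond together. For symmetric $N$-person games with continuous best responses having at most $k$ values, the answer is exactly $\lceil N/\lceil k/2\rceil\rceil$. The proofs use finite subset spaces, dimension theory and sheaf cohomology.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

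We study the following question.

\smallskip
\emph{In an $N$-person game, suppose that each player's set of best responses has at most $k$ points and varies continuously with the strategies of the others. How many players can be made to best respond at the same time?}
\smallskip

We also ask whether the answer changes when the players are interchangeable.

Both questions arise from the work of Basu, Basu and Mj \cite{BBM}. They prove that a multifunction which lifts to a symmetric product admits a homological selection. They deduce that a Nash equilibrium exists when all response functions lift, or can be approximated by multifunctions with liftable selections \cite[Theorem 3.2]{BBM}. In particular the answer is $N$ for $k\le 2$. They also construct a two-person game with $k=3$ and no equilibrium \cite[Section 4]{BBM}. Independent copies of that game show that one cannot guarantee more than $\lceil N/2\rceil$ players when $k\geq 3$, and we know of no better bound in the literature.

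This leaves room for a weakened existence theorem, valid for a fixed proportion of the players, or for most games. We show that there is none in general. For symmetric games there is one, and we find its exact form.

Fixed point free continuous multifunctions of the disk with at most three values go back to O'Neill \cite{ON}. See \cite{GSS} for a recent comparison of the classes of finite-valued maps. Existence of equilibria under other homological hypotheses is studied in \cite{SST,BS}. Profiles at which most players best respond, exactly or approximately, have been considered for finite games in \cite{PT,BPR}.

\subsection{Preliminaries}
For a metric space $X$, let $\Sub_k(X)$ be the space of non-empty subsets with at most $k$ points, with the Hausdorff metric $d_H$. Let $\Sym_k(X)=X^k/\Sigma_k$. Continuity of a multifunction always refers to $d_H$.

A \emph{game} $\GG$ consists of simplices $\A_1,\dots,\A_N$ and continuous cost functions $r_i:\A=\prod_j\A_j\to\R$. We write $a=(a_i,a_{-i})\in\A_i\times\A_{-i}$. The \emph{best response} $R_i(a_{-i})$ is the set of global minima of $r_i(\cdot,a_{-i})$, and its graph $\gr(R_i)$ is regarded as a subset of $\A$. As in \cite{BBM}, we consider the hypothesis

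\smallskip
\noindent\textbf{(A1)} Every $R_i$ is continuous.
\smallskip

Any continuous multifunctions $R_i$ with non-empty compact values are the best responses of a game, namely the one with costs $\dist(a_i,R_i(a_{-i}))$. A game is \emph{$k$-valued} if it satisfies \textbf{(A1)} and every $R_i(a_{-i})$ has at most $k$ points. It is \emph{symmetric} if all the $\A_i$ are the same simplex and $r_i(a)=r(a_i,a_{-i})$ for a single function $r$ that is invariant under permutations of its last $N-1$ arguments.

\begin{defn}
Player $i$ is \emph{satisfied} at $a\in\A$ if $a_i\in R_i(a_{-i})$. A set of players is \emph{satisfiable} if all its members are satisfied at some common $a$. The largest size of a satisfiable set is denoted $\sat(\GG)$.
\end{defn}

Thus $1\le\sat(\GG)\le N$. The value $N$ means that a Nash equilibrium exists. The value $1$ means that the graphs $\gr(R_i)$ are pairwise disjoint.

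\subsection{Results}
Assume that every strategy space has dimension at least two, that is, every player has at least three pure strategies. We prove the following for every $N$.

\begin{enumerate}
\item There are $3$-valued games with $\sat(\GG)=1$, and they approximate every game with single-valued best responses (Theorem \ref{collapse}). Among all games satisfying \textbf{(A1)}, with no bound on the number of values, the condition $\sat(\GG)=1$ is open and dense for uniform convergence of costs and responses (Corollary \ref{generic}).
\item The minimum of $\sat(\GG)$ over symmetric $k$-valued games is exactly
\[
\left\lceil \frac{N}{\lceil k/2\rceil}\right\rceil
\]
(Theorems \ref{lower} and \ref{upper}).
\item Every family of sets of players that contains the singletons and is closed under taking subsets is the family of satisfiable sets of a $3$-valued game (Theorem \ref{universal}).
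\end{enumerate}

Three values and two dimensions are the smallest parameters for which these phenomena can occur. Two-valued games have equilibria by \cite{BBM}. If the $\A_i$ are intervals, then $\min R_i$ is a continuous selection and Brouwer's theorem applies. All our examples come from one topological statement, the Separation Theorem \ref{separation}.

\subsection{Motivational Example: Guessing Hats}
We start from a familiar strategy for hat guessing games (see \cite{BHKL}). Let each player choose $a_i\in\Z/N$, and let player $i$ want $a_1+\dots+a_N$ to equal $i$. Each player always has a unique best response, and exactly one player is satisfied at each profile.

To imitate this continuously, let the sum take values in $\R^3$. We look for pairwise disjoint sets $S_i\subset\R^3$ such that player $i$ can always move the sum into $S_i$ by a small correction. Single-valued continuous corrections cannot achieve this, since every map of a cube that is close to the identity covers the center. Three-valued corrections can: Proposition \ref{retraction} gives a three-valued retraction of a triangulated cube onto its $1$-skeleton, and a $1$-skeleton in $\R^3$ has many disjoint translates.

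A player with a two-dimensional strategy space can only move the sum parallel to a plane. We then need $S_i$ to contain a fine connected net in every such plane, without obstructing the nets of the other players. Lemma \ref{patches} arranges this by indexing the nets by a Cantor set.

The idea of rounding a sum so that it encodes a message also appears in quantization index modulation \cite{CW}. The use of a one-dimensional set to cut all the two-dimensional fibers of a map comes from dimension theory; compare \cite{Tor}.

\section{Finite-Valued Selection}

For $d\geq 3$ put
\[
\kappa(3)=3,\qquad \kappa(d)=d+1\quad(d\geq4).
\]
Homology in this section has integer coefficients. We use three known facts.

\begin{itemize}
\item[(F1)] If $X$ is a connected cell complex, then $\pi_i(\Sub_k(X))=0$ for $i\le k-2$ (Tuffley \cite[Theorem 1]{Tuf}).
\item[(F2)] $\Sub_3(S^1)$ is homeomorphic to $S^3$ (Bott \cite{Bott}).
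\item[(F3)] If $\Gamma$ is a finite connected graph with first Betti number $n$, then $\Sym_j(\Gamma)$ is homotopy equivalent to the $j$-skeleton of the torus $(S^1)^n$ with its product cell structure (Ong \cite{Ong}).
\end{itemize}

\subsection{Retractions onto the 1-Skeleton}
The homology of finite subset spaces of graphs was computed in \cite{TufG}. We need one of these groups together with its symmetries, and we derive it from the usual pushout description of $\Sub_3$ (cf.\ \cite{KSj}).

\begin{lemma}\label{H2}
Let $\Gamma$ be a finite connected graph and $H=H_1(\Gamma)$. There is an isomorphism $H_2(\Sub_3(\Gamma))\cong\Lambda^2H$ that commutes with the automorphisms of $\Gamma$.
\end{lemma}

\begin{proof}
For $j=2,3$, adding copies of a basepoint identifies $H$ with $H_1(\Sym_j(\Gamma))$, independently of the basepoint. By (F3), the classifying map $\Sym_j(\Gamma)\to K(H,1)$ then gives a natural isomorphism $H_2(\Sym_j(\Gamma))\cong\Lambda^2H$.

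The space $\Sub_3(\Gamma)$ is the pushout of
\[
\Sym_3(\Gamma)\xleftarrow{\ \mu_3\ }\Gamma\times\Gamma\xrightarrow{\ \mu_2\ }\Sym_2(\Gamma),
\]
where $\mu_2(x,y)=[x,y]$, and $\mu_3(x,y)=[x,x,y]$ is the inclusion of a subpolyhedron. On $H_1$ these maps induce $(u,v)\mapsto(2u+v,u+v)$, which is bijective. On $H_2(\Gamma\times\Gamma)=H\otimes H$ they induce $u\otimes v\mapsto(2u\wedge v,u\wedge v)$. By the Mayer--Vietoris sequence, the natural map $H_2(\Sym_3(\Gamma))\to H_2(\Sub_3(\Gamma))$ is an isomorphism.
\end{proof}

\begin{prop}\label{retraction}
Let $B$ be a finite simplicial complex of dimension at most $d$, where $d\geq3$. There is a continuous map $\rho:B\to\Sub_{\kappa(d)}(B^{(1)})$ such that $\rho(x)=\{x\}$ on the $1$-skeleton $B^{(1)}$, and $\rho(x)\subset\tau^{(1)}$ whenever $x$ lies in a simplex $\tau$.
\end{prop}

\begin{proof}
We extend $\rho$ from $B^{(1)}$ over the simplices in order of dimension. For a $j$-simplex $\tau$ with $j\geq2$, we must show that $\rho:\partial\tau\to\Sub_{\kappa(d)}(\tau^{(1)})$ is null-homotopic. If $j<\kappa(d)$ this follows from (F1). Only the case $j=d=3$ remains.

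In that case put $\Gamma=\tau^{(1)}$. By (F1) and the Hurewicz theorem, it suffices to show that the class $\omega=\rho_*[\partial\tau]\in H_2(\Sub_3(\Gamma))$ vanishes. Regard $\tau$ as a regular tetrahedron, and let $g$ be one of its rotations. The maps $\rho$ and $g\rho g^{-1}$ agree on $\Gamma$, and both send each $2$-face $\phi$ into $\Sub_3(\partial\phi)$. This space has trivial $\pi_2$ by (F2), so the two maps are homotopic on $\partial\tau$. Since $g$ preserves orientation, $g_*\omega=\omega$.

Let $V=\R^3$ be the standard representation of the rotation group of $\tau$. Then $\Lambda^2V\cong V$, and $V$ has no non-zero invariant vector. The real $1$-chains of $\Gamma$ form the representation $\Lambda^2(V\oplus\R)=\Lambda^2V\oplus V$, and their boundaries form $V$. Hence $H_1(\Gamma;\R)\cong V$, and so $\Lambda^2H_1(\Gamma;\R)\cong V$. As $\Lambda^2H_1(\Gamma)$ is torsion-free, Lemma \ref{H2} gives $\omega=0$.
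\end{proof}

\subsection{Tubes and Cores}
Let $B$ be a compact polyhedron, not necessarily connected. The \emph{slice} of $W\subset B\times\R^2$ over $b\in B$ is $W_b=\{y:(b,y)\in W\}$.

\begin{defn}
A subset of $B\times\R^2$ whose slices are all non-empty and connected is a \emph{tube} if it is open, and a \emph{core} if it is compact. A \emph{$k$-valued selection} of a tube $O$ is a continuous map $F:B\to\Sub_k(\R^2)$ with $F(b)\subset O_b$ for all $b$.
\end{defn}

\begin{lemma}\label{tubes}\leavevmode
\begin{enumerate}
\item[(a)] Every tube contains a core.
\item[(b)] Every open set that contains a core contains a tube.
\item[(c)] If $\dim B\le d$ and $d\geq3$, every tube has a $\kappa(d)$-valued selection.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $O$ be a tube. Choose finitely many closed sets $B_\alpha$ whose interiors cover $B$, and points $y_\alpha$ with $B_\alpha\times\{y_\alpha\}\subset O$. For each $b$, choose a compact path connected set $C_b\subset O_b$ containing every $y_\alpha$ with $b\in B_\alpha$. Then choose a closed neighborhood $U_b$ of $b$ that satisfies $U_b\times C_b\subset O$ and misses every $B_\alpha$ not containing $b$. By compactness we obtain finitely many pairs $(U_\beta,C_\beta)$ such that the interiors of the $U_\beta$ cover $B$ and
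\begin{equation}\label{cover}
U_\beta\times C_\beta\subset O,\qquad y_\alpha\in C_\beta\ \text{ whenever }B_\alpha\cap U_\beta\neq\emptyset .
\end{equation}
The union of the sets $U_\beta\times C_\beta$ is a core, because over a point of $B_\alpha$ all the $C_\beta$ that occur contain $y_\alpha$.

(b) Let the open set $W$ contain the core $K$. Let $O_b$ be the component of $W_b$ containing $K_b$. We check that the resulting set $O$ is open. Given $y\in O_b$, take a connected open set $C\supset K_b\cup\{y\}$ whose closure is a compact subset of $W_b$. For $b'$ near $b$ we have $K_{b'}\subset C\subset W_{b'}$, and hence $C\subset O_{b'}$.

(c) Keep the notation of (a). Triangulate $B$ so finely that the closed star of each vertex $v$ lies in some $B_{\alpha(v)}$ and in some $U_{\beta(v)}$. Put $g(v)=y_{\alpha(v)}$. For each edge $vw$, with its ends taken in either order, \eqref{cover} gives $g(v),g(w)\in C_{\beta(v)}$. Extend $g$ over the edge by a path in $C_{\beta(v)}$. This defines $g:B^{(1)}\to\R^2$ with $\tau\times g(\tau^{(1)})\subset O$ for every simplex $\tau$. Take $F(b)=g(\rho(b))$, with $\rho$ as in Proposition \ref{retraction}.
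\end{proof}

\subsection{Separating Sums}
Fix a continuous map $s:B\to\R^d$, where $d\geq3$. Call two injective affine maps $\R^2\to\R^d$ \emph{parallel} if their linear parts have the same image.

\begin{lemma}\label{patches}
Let $T,T'\subset\R^2$ be disjoint non-empty compact sets. Let $L,L':\R^2\to\R^d$ be injective affine maps that are not parallel. Then every tube $O$ contains a tube $O'$ such that
\[
s(b)+L(y)\neq s(b')+L'(y')
\]
whenever $(b,y),(b',y')\in O'$, $y\in T$ and $y'\in T'$.
\end{lemma}

\begin{proof}
Subtracting $L(0)$ from both maps, we may assume that $L$ is linear. Let $P'$ be the image of the linear part of $L'$. As $L^{-1}(P')$ is a proper subspace, we can rotate the coordinates of $\R^2$ so that $L(e_1),L(e_2)\notin P'$. Choose linear coordinates $(p,q)\in\R^2\times\R^{d-2}$ on $\R^d$ in which $L(y)=(y,0)$, and write $s(b)=(p(b),q(b))$.

Apply Lemma \ref{tubes}(b) to a small neighborhood of a core in $O$. This gives a tube $O^0$ and $\ep>0$ such that
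\begin{equation}\label{margin}
(b,y)\in O^0,\ |z-y|\le\ep\quad\Longrightarrow\quad(b,z)\in O.
\end{equation}
Choose $0<\eta<\min\{\ep,\frac13\dist(T,T')\}$ and put $\ell=\eta/\sqrt2$.

We shall construct a closed set $\Lambda\subset\R^d$, and a core whose sums lie in $\Lambda$ over $T$ and outside $\Lambda$ over $T'$.

\smallskip
\noindent\emph{Step 1: The set $\Lambda$.} Let $\CC\subset[0,1]$ be the Cantor set. Since $q(B)$ is a compact metric space, there is a continuous surjection $\gamma:\CC\to q(B)$. For $c\in\CC$ consider the square grid
\[
\NN_c=\{p\in\R^2:\ p_1\in c+\ell\Z\ \text{ or }\ p_2\in c+\ell\Z\},
\]
and put $\Lambda=\bigcup_{c\in\CC}\NN_c\times\{\gamma(c)\}$. This is the locally finite union of the closed sets
\[
\Lambda_{t,j}=\{(p,q):\ p_t=c+j\ell\text{ and }q=\gamma(c)\text{ for some }c\in\CC\},
\]
where $t\in\{1,2\}$ and $j\in\Z$. On a connected subset of $\Lambda_{t,j}$ the continuous function $c=p_t-j\ell$ takes values in $\CC$, so it is constant. Then $q$ is constant too, and the subset lies on a line parallel to $L(e_1)$ or $L(e_2)$. Such a line meets a translate of $P'$ in at most one point. Thus $\Lambda_{t,j}$ meets every translate of $P'$ in a totally disconnected set.

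\smallskip
\noindent\emph{Step 2: Avoiding $\Lambda$ over $T'$.} The set
\[
Z=\{(b,y)\in B\times T':\ s(b)+L'(y)\in\Lambda\}
\]
is compact. By Step 1, each slice $Z_b$ is a finite union of totally disconnected compact sets, so it has dimension at most $0$ by the sum theorem \cite[Chapter II]{HW}. Removing a set of dimension at most $0$ from a non-empty connected open subset of the plane leaves it non-empty and connected \cite[Chapter IV]{HW}. Hence $O^0\setminus Z$ is a tube. Let $K^1$ be a core in it.

\smallskip
\noindent\emph{Step 3: Moving into $\Lambda$ over $T$.} By a \emph{$b$-square} we mean a closed square of side $\ell$ in the grid $\NN_c-p(b)$, for any $c$ with $\gamma(c)=q(b)$. These squares have diameter $\eta$ and the following properties.
\begin{enumerate}
\item[(i)] For each $b$ they cover the plane, since $\gamma$ is onto.
\item[(ii)] If $z$ lies on the boundary of a $b$-square, then $s(b)+L(z)\in\Lambda$.
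\item[(iii)] If two $b$-squares meet, so do their boundaries, since the squares are translates of each other.
\item[(iv)] If $b_n\to b$, every bounded sequence of $b_n$-squares has a subsequence converging to a $b$-square, since $\CC$ is compact.
\end{enumerate}
With $Q$ ranging over the $b$-squares that contain $y$, define
\[
E(b,y)=\begin{cases}
\bigcup\partial Q&\text{if }\dist(y,T)<2\eta,\\
\bigcup Q&\text{if }\dist(y,T)=2\eta,\\
\{y\}&\text{if }\dist(y,T)>2\eta.
\end{cases}
\]
By (i) and (iii), $E(b,y)$ is non-empty and connected. It lies within $\eta$ of $y$. The graph of $E$ is closed, by (iv) and because the set in the middle line contains the other two. Therefore
\[
K^2=\{(b,z):\ z\in E(b,y)\text{ for some }y\in K^1_b\}
\]
is compact, and it lies in $O$ by \eqref{margin}. For fixed $b$, the compact set $\{(y,z):y\in K^1_b,\ z\in E(b,y)\}$ maps onto the connected set $K^1_b$ with connected fibers. So it is connected, and so is its projection $K^2_b$. Thus $K^2$ is a core.

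Let $z\in E(b,y)$ with $y\in K^1_b$. If $z\in T$, then $\dist(y,T)\le\eta$, so $s(b)+L(z)\in\Lambda$ by (ii). If $z\in T'$, then $\dist(y,T)>2\eta$, so $z=y$ and $s(b)+L'(z)\notin\Lambda$ by Step 2.

\smallskip
\noindent\emph{Step 4: Conclusion.} The compact sets
\[
\{s(b)+L(z):(b,z)\in K^2,\ z\in T\},\qquad\{s(b)+L'(z):(b,z)\in K^2,\ z\in T'\}
\]
are disjoint, so they have disjoint open neighborhoods $U$ and $U'$. Remove from $O$ the points $(b,z)$ with $z\in T$ and $s(b)+L(z)\notin U$, and those with $z\in T'$ and $s(b)+L'(z)\notin U'$. What remains is open and contains $K^2$. By Lemma \ref{tubes}(b) it contains a tube $O'$, which has the required property.
\end{proof}

\begin{theorem}[Separation Theorem]\label{separation}
Let $d\geq3$, let $B$ be a compact polyhedron of dimension at most $d$, and let $s:B\to\R^d$ be continuous. Let $T_1,\dots,T_n\subset\R^2$ be non-empty compact sets. Let $L_1,\dots,L_n:\R^2\to\R^d$ be injective affine maps, with $L_i$ and $L_j$ not parallel whenever $T_i\cap T_j=\emptyset$. Then every tube has a $\kappa(d)$-valued selection $F$ for which the sets
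\[
S_i=\{s(b)+L_i(y):\ b\in B,\ y\in F(b)\cap T_i\}
\]
satisfy $S_i\cap S_j=\emptyset$ whenever $T_i\cap T_j=\emptyset$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{patches} to each disjoint pair in turn. Its conclusion is inherited by smaller tubes. Then apply Lemma \ref{tubes}(c) to the last tube.
\end{proof}

The following form says that the selected point can be recovered from the sum, up to a small error.

\begin{cor}\label{decode}
Let $d$, $B$ and $s$ be as above. Let $D\subset\R^2$ be a closed square, $O\subset B\times D$ a tube, $\Phi^0:D\to\R^d$ a continuous map, and $\ep>0$. There are a continuous map $\Phi:D\to\R^d$ with $|\Phi-\Phi^0|<\ep$ and a $\kappa(d)$-valued selection $F$ of $O$ such that, for $y\in F(b)$ and $y'\in F(b')$,
\[
s(b)+\Phi(y)=s(b')+\Phi(y')\quad\Longrightarrow\quad|y-y'|<\ep .
\]
\end{cor}

\begin{proof}
Take a fine triangulation of $D$, with closed triangles $T_i$ of diameter less than $\ep/2$, and approximate $\Phi^0$ by a map $\Phi$ that is affine on each $T_i$. Let $L_i$ be the affine extension of $\Phi|_{T_i}$. Two disjoint triangles have six distinct vertices, and $d\geq3$. So after a small generic change of the values at the vertices, the $L_i$ satisfy the hypotheses of Theorem \ref{separation}. For the selection it provides, equality of the two sums forces $y$ and $y'$ to lie in intersecting triangles.
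\end{proof}

\section{Existence of Partial Equilibria}

In this section we prove the lower bound for symmetric games. It rests on the following coincidence lemma. For $m=1$ the lemma is the fixed point theorem for continuous multifunctions with at most two values \cite{ON}. The proof refines the cup product argument of Lusternik--Schnirelmann and Schwarz \cite{Sch}. Its first step is a standard tensor nilpotence argument (cf.\ \cite{Tho}), and its second step halves the number of factors needed.

\begin{lemma}\label{coincidence}
Let $m,n\geq1$, let $\DD^n$ be the closed unit ball, and let $f:(\DD^n)^m\to\Sub_{2m}(\DD^n)$ be continuous. Then there are $z=(z_1,\dots,z_m)$ and $j$ with $z_j\in f(z)$.
\end{lemma}

\begin{proof}
Put $X=(\DD^n)^m$ and let $p:\gr(f)\to X$ be the projection. It is proper with finite fibers. We work in the bounded derived category of sheaves of $\Q$-vector spaces on $X$; see \cite[Chapter II]{KS}. For $U$ open, $\Q_U$ denotes the constant sheaf on $U$ extended by zero. We shall use the following consequence of the adjunction between extension by zero and restriction:

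\smallskip
\noindent$(*)$ A morphism whose source has zero stalks outside an open set $U$ vanishes if its restriction to $U$ vanishes.
\smallskip

The sheaf $\FF=p_*\Q=Rp_*\Q$ has stalk $\Q^{f(x)}$ at $x$. Define $\EE$ by the exact sequence $0\to\Q\to\FF\to\EE\to0$, and let $\theta:\EE[-1]\to\Q$ be the connecting morphism. We first show that $\theta^{\otimes m}=0$.

\smallskip
\noindent\emph{Step 1: Points with more than $m$ values.} Let $Y_c=\{x:\#f(x)=c\}$. Over $Y_c$ the map $p$ is a $c$-sheeted covering. Averaging over the sheets splits the exact sequence there, so $\theta|_{Y_c}=0$. The sets $U_c=\{x:\#f(x)>2m-c\}$ are open, since $f$ is continuous. We claim that $\theta^{\otimes c}|_{U_c}=0$ for $1\le c\le m$.

For $c=1$ we have $U_1=Y_{2m}$. Assume the claim for $c$, and work on $U_{c+1}$, in which $U_c$ is open with closed complement $Y_{2m-c}$. Since $\theta$ vanishes on this complement, it factors through $\iota:\Q_{U_c}\to\Q$. So $\theta^{\otimes(c+1)}$ factors through $\theta^{\otimes c}\otimes\iota$, which vanishes by $(*)$. This proves the claim.

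\smallskip
\noindent\emph{Step 2: Points with at most $m$ values.} The symmetric group $\Sigma_m$ acts trivially on $\Q^{\otimes m}=\Q$. Hence $\theta^{\otimes m}$ is unchanged by precomposition with the action of $\Sigma_m$ on $(\EE[-1])^{\otimes m}$, and therefore also with the average of that action. By the Koszul sign rule, this average is the projection onto the direct summand $(\Lambda^m\EE)[-m]$.

The stalk $\EE_x$ has dimension $\#f(x)-1$, so $\Lambda^m\EE$ has zero stalks outside $U_m$. By Step 1 and $(*)$, the morphism $\theta^{\otimes m}$ vanishes on this summand. Thus $\theta^{\otimes m}=0$.

\smallskip
\noindent\emph{Step 3: The cup product.} Suppose that $z_j\notin f(z)$ for all $z$ and $j$. Let $W_j=\{z\in X:|z_j|<1\}$. Let
\[
u_j\in\check H^n(X,X\setminus W_j;\Q)=\operatorname{Hom}(\Q,\Q_{W_j}[n])
\]
be the pullback of a generator of $H^n(\DD^n,\partial\DD^n;\Q)$ under $z\mapsto z_j$.

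For $(z,y)\in\gr(f)$, let $h_j(z,y)$ be the last point of $\DD^n$ on the ray from $y$ through $z_j$. The map $h_j$ is continuous, takes values in $\partial\DD^n$, and equals $z_j$ when $|z_j|=1$. The linear homotopy from $z_j$ to $h_j$ shows that $p^*u_j=0$.

Since $\Q_{W_j}\otimes\FF=Rp_*\Q_{p^{-1}W_j}$, this says that $u_j$ becomes zero in $\operatorname{Hom}(\Q,\Q_{W_j}[n]\otimes\FF)$. Hence $u_j$ factors through
\[
1\otimes\theta:\ \Q_{W_j}[n]\otimes\EE[-1]\longrightarrow\Q_{W_j}[n].
\]
The cup product $u_1\cdots u_m$ is, up to sign, the tensor product of the morphisms $u_j$. It therefore factors through $1\otimes\theta^{\otimes m}=0$. But it generates $H^{mn}(X,\partial X;\Q)\cong\Q$ by the K\"unneth formula, a contradiction.
\end{proof}

\begin{theorem}\label{lower}
Every symmetric $k$-valued $N$-person game $\GG$ satisfies
\[
\sat(\GG)\geq\left\lceil \frac{N}{\lceil k/2\rceil}\right\rceil .
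\]
\end{theorem}

\begin{proof}
Put $m=\lceil k/2\rceil$. We may assume that the common strategy space is not a point, and identify it with $\DD^n$. The common response function $R$ is defined on $\Sym_{N-1}(\DD^n)$.

Divide the first $N-1$ players into $m$ groups, possibly empty, of sizes $N_j\geq\lfloor(N-1)/m\rfloor$. Let $f(z_1,\dots,z_m)$ be the best response of the last player when every member of the $j$-th group plays $z_j$. As $k\le2m$, Lemma \ref{coincidence} gives $z$ and $j$ with $z_j\in f(z)$. Let the last player play $z_j$, so that this player is satisfied. Each member of the $j$-th group plays the same strategy and faces the same unordered collection of opposing strategies, and so is satisfied too. Finally, $N_j+1\geq\lfloor(N-1)/m\rfloor+1=\lceil N/m\rceil$.
\end{proof}

\section{Counterexamples}

\subsection{No Two Players Satisfied}
We first show that nothing like Theorem \ref{lower} holds without symmetry.

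\begin{theorem}\label{collapse}
Let $\GG$ be a game satisfying \textbf{\textup{(A1)}}, with $\dim\A_i\geq2$ for all $i$, and let $\ep>0$. There is a game $\GG'$ on the same strategy spaces, satisfying \textbf{\textup{(A1)}}, such that
\begin{enumerate}
\item $|r_i'-r_i|<\ep$ and $d_H(R_i',R_i)<\ep$ everywhere;
\item $\#R_i'(a_{-i})\le3\,\#R_i(a_{-i})$ for all $i$ and $a_{-i}$;
\item $\sat(\GG')=1$.
\end{enumerate}
In particular, if $\GG$ is $1$-valued then $\GG'$ is $3$-valued.
\end{theorem}

\begin{proof}
Place $\A_i$ in $\R^{n_i}$ with $0$ in its interior, and regard $\R^2$ as the plane of the first two coordinates. Define $M_i:\R^{n_i}\to\R^3$ and $\sigma:\A\to\R^3$ by
\[
M_i(x)=(x_1,\ x_2,\ i\,x_1),\qquad\sigma(a)=\sum_{i=1}^NM_i(a_i).
\]
The restrictions of the $M_i$ to $\R^2$ are injective and pairwise non-parallel. Let $B_0\subset\R^3$ be a cube containing $\sigma(\A)$. Fix $\lambda<1$ close to $1$. Then fix $\delta>0$ so small that the $\delta$-neighborhood of $\lambda\A_i$ lies in $\A_i$ for all $i$.

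Take pairwise disjoint closed disks $T_i\subset\R^2$ of radius $\delta$, with centers $t_i$. Apply Theorem \ref{separation} with $d=3$ to
\[
B=B_0\times\{1,\dots,N\},\qquad s(b,i)=b,\qquad L_i(y)=M_i(y-t_i),
\]
and the tube whose slice over $(b,i)$ is the interior of $T_i$. Put $F_i(b)=F(b,i)-t_i$. Each $F_i:B_0\to\Sub_3(\R^2)$ is continuous, its values lie within $\delta$ of $0$, and the sets
\[
S_i=\{b+M_i(y):\ b\in B_0,\ y\in F_i(b)\}
\]
are pairwise disjoint. Define
\[
R_i'(a_{-i})=\bigcup_{x\in\lambda R_i(a_{-i})}\Big(x+F_i\big(\sigma(x,a_{-i})\big)\Big)\subset\A_i .
\]
The expression under the union sign is uniformly continuous in $(x,a_{-i})$, so $R_i'$ is continuous with compact values. It satisfies (2).

Suppose that $a_i\in R_i'(a_{-i})$. Then $a_i=x+y$ with $y\in F_i(b)$ and $b=\sigma(x,a_{-i})$. Hence $\sigma(a)=b+M_i(y)\in S_i$. For a given $a$ this can hold for at most one $i$, so the graphs of the $R_i'$ are pairwise disjoint.

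It remains to choose the costs. Let $v_i(a_{-i})=\min r_i(\cdot,a_{-i})$, a continuous function. We have $d_H(R_i',R_i)\le(1-\lambda)\operatorname{diam}\A_i+\delta$. If $1-\lambda$ and $\delta$ were chosen small enough, this is less than $\ep$, and $r_i\le v_i+\ep/2$ on $\gr(R_i')$. Put
\[
r_i'(a)=\max\Big\{r_i(a),\ v_i(a_{-i})+\frac\ep2\Big\}+\frac\ep4\min\big\{1,\ \dist(a_i,R_i'(a_{-i}))\big\}.
\]
Then $0\le r_i'-r_i\le3\ep/4$. Also $r_i'\geq v_i+\ep/2$, with equality exactly on $\gr(R_i')$. So $R_i'$ is the best response for $r_i'$.
\end{proof}

\begin{cor}\label{generic}
Fix simplices $\A_1,\dots,\A_N$ of dimension at least two.
\begin{enumerate}
\item Give the set of games satisfying \textbf{\textup{(A1)}} the metric
\[
\max_i\big(\sup|r_i-r_i'|+\sup d_H(R_i,R_i')\big).
\]
Then the games with $\sat(\GG)=1$ form an open dense set.
\item The costs of every multilinear game are uniform limits of the costs of $3$-valued games with $\sat(\GG)=1$.
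\end{enumerate}
\end{cor}

\begin{proof}
Density in (1) is Theorem \ref{collapse}. Openness holds because disjoint compact graphs are at positive distance from each other. For (2), add a small positive multiple of $|a_i|^2$ to $r_i$. The cost becomes strictly convex in $a_i$, so the best responses become single-valued and continuous. Now apply Theorem \ref{collapse}.
\end{proof}

\begin{rmk}
A small perturbation of a multilinear game of course retains approximate equilibria. With other costs, the same responses give a game that is far from having any. Let $N\geq2$, take a $3$-valued game with $\sat(\GG)=1$, and put $d_i=\dist(\cdot,\gr(R_i))$. At most one $d_i$ vanishes at each point, so the functions
\[
w_i=\prod_{j\neq i}d_j\Big/\sum_{l}\prod_{j\neq l}d_j
\]
form a partition of unity, with $w_i=1$ exactly on $\gr(R_i)$. In the game with costs $1-w_i$, the players share a prize of size one. Whatever the others do, each player can take the whole prize, by one of at most three continuously varying moves. The total regret is $N-1$ at every profile.
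\end{rmk}

\subsection{Sharpness of Theorem \ref{lower}}
The scheme is to make one sum do two jobs. Its approximate value shows a player where few opponents stand, and the player responds there. Its exact value forces all satisfied players to stand close together. Using the same sum for both keeps the dimension of $B$, and hence the number of values, as small as Theorem \ref{lower} allows.

\begin{theorem}\label{upper}
Let $N,k\geq1$, and let $\A_0$ be a simplex of dimension at least two. There is a symmetric $k$-valued $N$-person game $\GG$ with strategy space $\A_0$ and
\[
\sat(\GG)=\left\lceil \frac{N}{\lceil k/2\rceil}\right\rceil .
\]
\end{theorem}

\begin{proof}
Put $m=\lceil k/2\rceil$. By Theorem \ref{lower}, it suffices to achieve $\sat(\GG)\le\lceil N/m\rceil$. For $m=1$, a game with a constant single-valued response will do. Let $m\geq2$.

Embed the square $D=[0,m+1]^2$ in $\A_0$, and let $\pi:\A_0\to D$ be a retraction. Choose continuous functions $\lambda_1,\dots,\lambda_m:\R\to[0,1]$ with sum $1$ and with $\lambda_j=1$ on $[j-\frac13,j+\frac13]$. Let $V$ be the space of real $2\times m$ matrices $(b_{t,j})$ whose rows sum to zero. When $m=2$, add one further coordinate to $V$. Then $d=\dim V=\max\{3,2m-2\}$, and in all cases
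\[
\kappa(d)=2m-1\le k .
\]
Define $\Phi^0:D\to V$ by $\Phi^0(y)_{t,j}=\lambda_j(y_t)-1/m$, with the further coordinate equal to $0$ when $m=2$. Let $B\subset V$ be a cube containing all vectors of length at most $N(1+\max|\Phi^0|)$, and let $s$ be its inclusion. Put
\[
O=\Big\{(b,y)\in B\times\operatorname{int}D:\ b_{t,j}<\frac1{2m}\text{ and }|y_t-j|<\frac16\text{ for some }(t,j)\Big\}.
\]
This set is open. Each row of $b$ has a non-positive entry, so $O_b$ is a union of horizontal and vertical strips across $D$, with at least one of each kind. Hence $O$ is a tube.

Let $\Phi$ and $F$ be given by Corollary \ref{decode} with $\ep=1/(6mN)$. Define
\[
b^i=\sum_{l\neq i}\Phi(\pi(a_l))\in B,\qquad r_i(a)=\dist\big(a_i,F(b^i)\big).
\]
This is a symmetric $k$-valued game, with $R_i(a_{-i})=F(b^i)$.

Suppose that exactly $h\geq1$ players are satisfied at $a$, and let $i$ be one of them. If $l$ is another, then $a_i,a_l\in D$ and
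\[
b^i+\Phi(a_i)=b^l+\Phi(a_l),
\]
since both sides are the sum over all players. Hence $|a_i-a_l|<\ep<1/6$. As $(b^i,a_i)\in O$, there is a pair $(t,j)$ with $b^i_{t,j}<1/(2m)$ and $|(a_i)_t-j|<1/6$. Consequently $\lambda_j((a_l)_t)=1$ for each of the $h-1$ other satisfied players $l$. It follows that
\[
h-1-\frac{N-1}m\ \le\ \sum_{l\neq i}\Phi^0(\pi(a_l))_{t,j}\ \le\ b^i_{t,j}+N\ep\ <\ \frac1m .
\]
Thus $h-1<N/m$, that is, $h\le\lceil N/m\rceil$.
\end{proof}

\subsection{Prescribing the Satisfiable Sets}
In any game, single players are satisfiable, and subsets of satisfiable sets are satisfiable. For $3$-valued games there are no other restrictions.

\begin{theorem}\label{universal}
Let $\A_1,\dots,\A_N$ be simplices of dimension at least two. Let $\KK$ be a family of subsets of $\{1,\dots,N\}$ that contains the singletons and is closed under taking subsets. Then some $3$-valued game on these simplices has $\KK$ as its family of satisfiable sets.
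\end{theorem}

\begin{proof}
If $\{1,\dots,N\}\in\KK$, take constant single-valued responses. Assume otherwise, so that $N\geq2$. Fix a square $D$ and embed it in the interior of each $\A_i$.

Place $N$ distinct points on a circle in the interior of $D$. For each maximal member of $\KK$ in turn, move the corresponding points radially to the center, all together, and back. This gives piecewise linear paths $g_1,\dots,g_N:\R\to\operatorname{int}D$, constant outside $[0,1]$. A non-empty set $J$ belongs to $\KK$ if and only if the points $g_i(u)$, $i\in J$, coincide for some $u\in[0,1]$. By compactness there is $\delta>0$ such that the $\delta$-neighborhoods of the paths lie in $D$ and
\begin{equation}\label{apart}
\operatorname{diam}\{g_i(u):i\in J\}>5\delta\qquad\text{for all }J\notin\KK\text{ and }u\in\R .
\end{equation}
Choose $0<\ep<\min\{\delta,1\}$ so that $|g_i(u)-g_i(u')|<\delta$ whenever $|u-u'|<\ep$.

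Let $B_0=[-N^2,N^2]^3$, and consider the three-dimensional polyhedron
\[
B=\{(b,g_i(b_3)):\ b\in B_0,\ 1\le i\le N\}\subset\R^3\times\R^2 .
\]
Put $s(b,g)=b$, and let $O$ be the tube whose slice over $(b,g)$ is the open disk of radius $\delta$ about $g$. Apply Corollary \ref{decode} with $d=3$ and $\Phi^0=0$ to obtain $\Phi$ and $F$. Extend $\Phi$ to a continuous surjection $\Phi_l:\A_l\to[-N,N]^3$, using a space-filling curve on an edge of $\A_l$ and Tietze's theorem. We obtain a $3$-valued game by setting
\[
b^i=\sum_{l\neq i}\Phi_l(a_l),\qquad R_i(a_{-i})=F\big(b^i,g_i(b^i_3)\big).
\]

Suppose that the members of $J$ are satisfied at $a$, and let $u$ be the third coordinate of $\sum_l\Phi_l(a_l)$. For $i\in J$ we have $|u-b^i_3|\le|\Phi(a_i)|<\ep$, so $|a_i-g_i(u)|<2\delta$. For $i,l\in J$, Corollary \ref{decode} gives $|a_i-a_l|<\delta$. By \eqref{apart}, $J\in\KK$.

Conversely, let $J\in\KK$ be non-empty. Choose $u\in[0,1]$ at which the $g_i$, $i\in J$, have a common value $g$. Put $b=(0,0,u)$, and choose $y\in F(b,g)$ and a player $l\notin J$. Let every player other than $l$ play $y$, and let $l$ play a point $a_l$ with $\Phi_l(a_l)=b-(N-2)\Phi(y)$. Then $b^i=b$ for each $i\in J$, so all members of $J$ are satisfied.
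\end{proof}

\end{document}
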